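\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\smin}{s_{\min}}

\title{A Note on Cold Start Alternating Minimization for Matrix Completion in Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamarnik and Misra proved that Alternating Minimization and its message passing variant, Edge Least Squares (ELS), approximately complete a positive rank one matrix in polynomial time, with no warm start and with a bounded number of revealed entries per row. For ELS on random instances we remove both the restriction on the rank and the positivity assumption, and reduce the number of iterations from polynomial to logarithmic. Let an $n\times n$ matrix of any fixed rank have factors with independent entries uniform on $[-1,1]$, and let it be revealed on a random regular graph of sufficiently large constant degree. We show that unmodified ELS, started at random, reaches root mean square error $n^{-\Omega(1)}$ in $O(\log n)$ iterations, with probability arbitrarily close to one.
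\end{abstract}

\section{Introduction}
In matrix completion one sees a few entries of a low rank matrix and has to infer the others. A standard method writes the matrix as a product of two thin factors and fits them in turn by least squares. In practice it is often started at random and run on one sparse sample, whereas most of the theory assumes a spectral initialization and a number of samples per row which grows with the dimension. This note concerns the first setting.

\subsection{Formulation}
Let $M=\alpha\beta^T$ with $\alpha,\beta\in\R^{n\times r}$, and write $\alpha_i,\beta_j\in\R^r$ for the rows of the factors. The revealed positions are the edges of a bipartite graph $\cG$ between rows and columns, and $i\sim j$ means that $M_{ij}$ is revealed. We seek $X,Y\in\R^{n\times r}$ with small root mean square error $\frac1n\|XY^T-M\|_F$.

Under incoherence and random sampling the problem is solved by convex relaxation~\cite{CR} and by a spectral step followed by local descent~\cite{KMO}. Jain et al.~\cite{JNS} and Hardt~\cite{H} analyzed Alternating Minimization with a spectral start, fresh samples in every step, and $\Omega(n\log n)$ entries. Gamarnik, Li and Zhang~\cite{GLZ} reached error $\epsilon$ with $O(n\log^2(1/\epsilon))$ entries. They also use a spectral start and fresh samples, and they threshold the least squares problems, some of which are ill conditioned at bounded degree. Random starts were analyzed by Li et al.~\cite{LLR} for a modified algorithm, and by Lee and St\"oger~\cite{LS} for rank one matrices with Gaussian measurements.

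The work closest to ours is that of Gamarnik and Misra~\cite{GM}. They study the usual algorithm, which they call Vertex Least Squares (VLS), and the message passing version ELS. Their Theorems 2.1 and 2.2 give error $\epsilon$ after $O(n^{\gamma}\log n)$ iterations from a cold start, for a constant $\gamma$, on graphs of bounded degree and logarithmic diameter. They require $r=1$, and the factors and the initialization must be positive and bounded away from zero. Liu and Olshevsky~\cite{LO} bounded the asymptotic rate of VLS on all connected graphs, again for positive rank one matrices. Message passing forms of the method are also studied in~\cite{K,OK}.

For higher rank,~\cite{GM} reports simulations with factors uniform on $[-1,1]$. They suggest that ELS succeeds from a cold start once the average degree exceeds a constant depending on $r$, and a proof is left there as an open problem.

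\subsection{The algorithm and the results}
We prove a cold start guarantee for ELS in every rank, for this distribution of the factors, on random regular graphs of large constant degree. The algorithm uses $O(n)$ entries and $O(n\log n)$ arithmetic operations, and its error is polynomially small. It has no resampling, regularization or truncation. We know of no earlier guarantee for VLS or ELS from a cold start at bounded degree with $r\ge2$. The price of dropping the rank and sign assumptions of~\cite{GM} is that the instance and the start are random rather than arbitrary.

The proof in~\cite{GM} writes the updates as convex combinations, which fails for signed or vector valued messages. We instead follow the empirical law of the messages by density evolution~\cite{RU}. Put $D=\Delta-1$, where $\Delta$ is the degree. A random start has correlation of order $n^{-1/2}$ with the truth, and each half iteration multiplies it by a factor of order $\sqrt D$. The correlation thus becomes visible only after about $\log_Dn$ half iterations, when neighborhoods are far from being trees. Moreover ELS is scale invariant, so a small initialization does not make it linear.

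Our main step shows that density evolution nevertheless holds at time $t\le1.1\log_Dn$ with a one step error of about $D^{3t/8}n^{-1/2}$. This is much smaller than the signal $(c\sqrt D)^tn^{-1/2}$. The proof borrows local resampling by switchings from the spectral theory of random regular graphs~\cite{BHY}, and a variance argument from Stein's method~\cite{C}. For dense matrices, message passing from a random start was analyzed with different tools by Li, Fan and Wei~\cite{LFW}.

\section{The ELS Algorithm from a Cold Start}
We recall the algorithm of~\cite{GM}. If a minimizer is not unique, the one of least norm is taken.

\noindent\rule{\linewidth}{1pt}

\noindent EDGE LEAST SQUARES (ELS)

\noindent\rule{\linewidth}{1pt}
\begin{enumerate}
\item Choose a vector $y_{j\to i,0}\in\R^r$ for every edge.
\item For $t=0,\dots,T-1$, compute on all edges, in this order,
\begin{align*}
x_{i\to j,t+1}&=\arg\min_x\sum_{k\sim i,\,k\ne j}(x^Ty_{k\to i,t}-M_{ik})^2,\\
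y_{j\to i,t+1}&=\arg\min_y\sum_{k\sim j,\,k\ne i}(y^Tx_{k\to j,t+1}-M_{kj})^2.
\end{align*}
\item Let row $i$ of $X_T$ be the average of the $x_{i\to j,T}$, and row $j$ of $Y_T$ the average of the $y_{j\to i,T}$. Return $X_TY_T^T$.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}

For fixed rank and degree an iteration takes $O(n)$ operations. Our main result is the following.

\begin{theorem}\label{main}
For every $r\ge1$ and $\delta\in(0,1)$ there is $\Delta_0$ such that the following holds for each fixed $\Delta\ge\Delta_0$. Let $\cG$ be a uniformly random $\Delta$-regular bipartite graph. Let the entries of $\alpha,\beta\in\R^{n\times r}$ and of the vectors $y_{j\to i,0}$ be uniform on $[-1,1]$, independent of each other and of $\cG$. Put $T=\lfloor0.55\log n/\log(\Delta-1)\rfloor$. Then, with probability tending to one as $n\to\infty$,
\[
\PP\Big(\tfrac1n\|X_TY_T^T-M\|_F\le n^{-1/400}\ \Big|\ \alpha,\beta,\cG\Big)\ge1-\delta .
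\]
\end{theorem}

Before the proof we note that the order of $T$ cannot be improved. If $i$ and $j$ are at distance more than $4T$, negating all factors within distance $2T$ of $i$ changes the sign of $M_{ij}$ and leaves its estimate unchanged. For $T\le0.24\log n/\log(\Delta-1)$ this applies to all but $o(n^2)$ pairs, and on these the mean square error is no smaller than that of the zero estimate.

The rest of the section proves Theorem~\ref{main}.

\subsection{Matrix messages}
Rescale so that all the uniform entries lie in $[-\sqrt3,\sqrt3]$. A uniform vector $b$ in this cube has $\E bb^T=I$. Put
\[
D=\Delta-1,\quad N=n\Delta,\quad L=\log_Dn,\quad t_0=\lfloor L/100\rfloor,\quad t_*=\lfloor1.1L\rfloor .
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_k$ for the $L^k$ norm, and $\smin$ for the least singular value. Constants $C,c>0$ may depend on $r$ and on the regularity parameter defined below, but never on $D,n,t$. We take $D$ large in terms of these constants, and then $n$ large.

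Fix a small $\varepsilon=\varepsilon(r)>0$ and put $p=\lceil20/\varepsilon\rceil$ and $\gamma=1/(8r)$. We write $A\lesssim B$ if $A\le n^{k\varepsilon}B$ for large $n$, with $k$ depending only on $r$. Finitely many such $k$ occur, and $\varepsilon$ is chosen so that $k\varepsilon\le10^{-4}$ for all of them and $p$ is much larger than every other moment order used. ``Whp'' means with probability $1-o(1)$.

We use the configuration model. Each vertex has $\Delta$ half-edges, $v(h)$ is the vertex of $h$, and $\pi$ is a uniform matching of row half-edges with column half-edges. The graph is simple with probability bounded away from zero, and is then uniform~\cite{W}. So statements which hold whp transfer to $\cG$. The \emph{label} of a vertex $v$ consists of its factor $b_v$ (that is, $\alpha_i$ or $\beta_j$) and, for a column, its $\Delta$ initial vectors $y_{h,0}$. A \emph{configuration} $\omega$ consists of $\pi$ and the labels. The \emph{predecessors} of $h$ are the $D$ half-edges $\pi(g)$ with $v(g)=v(h)$, $g\ne h$.

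An \emph{input} is a pair $(y,b)$ with $y\in\R^r$ and $b$ in the cube. For a list of at most $D$ inputs and a scale $a\in[1,2\sqrt D]$, let
\begin{gather*}
Q=\sum_ky_ky_k^T,\qquad S=\sum_ky_kb_k^T,\qquad U=aQ^{-1}S,\\
R=1+D\|Q^{-1}\|+\frac a{\sqrt D}|Q^{-1/2}S| .
\end{gather*}
If $Q$ is singular we use its pseudoinverse in $U$ and set $R=\infty$.

Fix deterministic scales $a_t$, to be chosen later. Time $t$ now counts half iterations; columns send at even times and rows at odd times. Let $V_{h,t+1}$ and $R_{h,t+1}$ be the values of $U$ and $R$, with $a=a_t$, for the inputs $(y_{g,t},b_{v(g)})$, where $g$ runs over the predecessors of $h$. Put $y_{h,t+1}=V_{h,t+1}b_{v(h)}$. By the normal equations,
\begin{equation}\label{scale}
y_{h,t}=c_t\cdot(\text{the ELS message sent through $h$}),\qquad c_0=1,\quad c_tc_{t+1}=a_t .
\end{equation}
The matrices $V_{h,t}$ are the rank $r$ form of the ratios $x_{i\to j}/\alpha_i$ used in~\cite{GM}.

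\subsection{A single update}
\begin{lemma}\label{lip}
We have $|U|\le R^2$, and adding an arbitrary input increases $R$ by at most $C$. For two lists with the same vectors $b_k$,
\[
|U-U'|\le CD^{-1/2}(RR')^2\sum_k|y_k-y_k'| .
\]
\end{lemma}
\begin{proof}
The first claim is immediate. The second holds because adding an input increases $Q$, and $|Q^{-1/2}y_k|\le1$ for every input of a list. For the third, put $e_k=y_k-y_k'$ and write
\[
U-U'=Q^{-1}\sum_k\big(ae_kb_k^T-y_ke_k^TU'-e_ky_k'^TU'\big).
\]
Now use $\|Q^{-1}\|\le R/D$, $|Q^{-1}y_k|\le\sqrt{R/D}$ and $|y_k'^TU'|\le\sqrt DR'$.
\end{proof}

For a law $\mu$ on $r\times r$ matrices write $\mu(f)=\int f\,d\mu$, $\sigma=\mu(V)$ and $\Sigma=\mu(VV^T)$. Call $\mu$ \emph{$K$-regular} (for the scale $a$) if
\[
\Sigma\succeq I/K,\qquad\mu(|V|^8)\le K,\qquad a|\sigma|\le K,\qquad\mu(\smin^{-\gamma\varepsilon/2})\le2KD .
\]
An input \emph{drawn from} $\mu$ is $(Vb,b)$, with $V\sim\mu$ and $b$ uniform and independent. An \emph{initial input} is a pair of independent uniform vectors, and for it we set $\Sigma=I$, $\sigma=0$. In both cases $\E yy^T=\Sigma$ and $\E yb^T=\sigma$. A \emph{$K$-regular input} is either initial or drawn from a $K$-regular law. We denote by $\Gamma\mu$ the law of $U$ for $D$ independent inputs drawn from $\mu$.

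\begin{lemma}\label{mom}
For a list of at least $D/2$ independent $K$-regular inputs, not necessarily identically distributed,
\[
\E R^p\le C,\qquad \E\big[(D\|Q^{-1}\|)^p;\ D\|Q^{-1}\|>8K\big]\le e^{-cD}.
\]
\end{lemma}
\begin{proof}
For a large constant $C$, $\E[yy^T;|y|\le C]\succeq I/(2K)$. Hoeffding's inequality, applied entrywise, gives $\PP(D\|Q^{-1}\|>8K)\le Ce^{-cD}$.

For a unit vector $\xi$, the density of $\xi^TVb$ given $V$ is at most $C/\smin(V)$. Hence $\PP(|\xi^Ty|\le u)\le CDu^{\gamma\varepsilon/2}$, which also holds for initial inputs. The least singular value of an $r\times r$ matrix is at least $r^{-1/2}$ times the least distance from a column to the span of the others. So $r$ inputs contribute to $Q$ a matrix whose least eigenvalue is below $u$ with probability at most $CDu^{\gamma\varepsilon/4}$. Using a large constant number of disjoint groups of $r$ inputs, we get $\PP(\lambda_{\min}(Q)\le u)\le D^Cu^{4p}$. Thus $\E\|Q^{-1}\|^{2p}\le D^C$, and the second claim follows by Cauchy--Schwarz.

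Let $S_0$ be the part of $S$ coming from inputs with $|y_k|\le\sqrt D$, and let $J$ be the number of other inputs. Then
\[
\frac a{\sqrt D}|Q^{-1/2}S|\le(D\|Q^{-1}\|)^{1/2}\frac aD|S_0|+CJ .
\]
The variable $J$ is a sum of independent indicators with $\E J\le C$, so $\|J\|_p\le C$. Also $\frac aD|\E S_0|\le K+Ca/\sqrt D$, and Rosenthal's inequality gives $\|S_0-\E S_0\|_{2p}\le C\sqrt D$. This proves the first claim.
\end{proof}

We use the Carbery--Wright inequality~\cite{CW}: if $P$ is a nonzero polynomial of degree at most $k$ in a vector uniform on a convex body, then $\PP(|P|\le u\|P\|_2)\le Cku^{1/k}$, with $C$ absolute.

\begin{lemma}\label{step}
Take $D$ independent identically distributed $K$-regular inputs, and put $W=\frac aD\Sigma^{-1}S$.
\begin{enumerate}
\item[(a)] $\|U-W\|_2\le CD^{-1/2}$, $\ \E W=a\Sigma^{-1}\sigma$, $\ \|W-\E W\|_2\le Ca/\sqrt D$, and
\[
\E WW^T=\frac{a^2}D\Sigma^{-1}\big(\kappa\Sigma+(D-1)\sigma\sigma^T\big)\Sigma^{-1},
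\]
where $\kappa=r$ for initial inputs and $\kappa=r+4/5$ otherwise.
\item[(b)] There is $K_0\ge4$, depending only on $r$, such that $\E|U|^8\le K_0/2$ whenever $I/2\preceq\Sigma\preceq2I$ and $a|\sigma|\le1$.
\item[(c)] $\E\,\smin(U)^{-\gamma}\le D/2$.
\item[(d)] If $a=1$, $|\sigma^{-1}|\le K$ and $\rho=\|V-\sigma\|_8$, then $\|U-\sigma^{-T}\|_8\le C(\rho^2+D^{-1/4}\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $U-W=\Sigma^{-1}(\Sigma-Q/D)U$, with $\|\Sigma-Q/D\|_4\le CD^{-1/2}$ and $\|U\|_4\le C$. The rest is a direct computation, using $\E|b|^2yy^T=\kappa\Sigma$.

(b) With probability $1-O(1/D)$ we have $Q\succeq DI/4$, and then $|U|\le4a|S|/D$. By Rosenthal's inequality, $\E(a|S|/D)^8$ is at most $1+KD^{-3}$ times a constant depending only on $r$. By Lemma~\ref{mom}, the remaining event contributes at most $CD^{-1/2}$.

(c) Given the $V_k$, $\det S$ is a homogeneous polynomial of degree $2r$ in the $b_k$. Let $A$ be its conditional $L^2$ norm. Pairing with products of Legendre polynomials shows that every coefficient is at most $CA$ in absolute value. Setting $b_k=0$ outside a set $J$ of size $r$ turns the polynomial into
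\[
\det(V_kb_k)_{k\in J}\cdot\det(b_k)_{k\in J}.
\]
Multiplication by the second factor is an injective linear map on a fixed finite dimensional space of polynomials. So the first factor is bounded by $CA$ on the cube. The Cauchy--Binet formula now gives $A^2\ge c\det(Q/D)\ge cR^{-r}$. For initial inputs, condition on the $y_k$ instead. The coefficients are then $\pm\det(y_k)_{k\in J}$ and the same bound holds.

By Carbery--Wright, $\E|\det S|^{-2\gamma}\le C\,\E A^{-2\gamma}\le C$. Since $\smin(U)\ge|\det S|/(|Q||S|^{r-1})$ and $\E(|Q|+|S|)\le CD$, Cauchy--Schwarz gives $\E\,\smin(U)^{-\gamma}\le CD^{1/8}$.

(d) Put $e_k=(V_k-\sigma)b_k$ and $\zeta=D^{-1}\sum|e_k|^2$. Then $U-\sigma^{-T}=-Q^{-1}\sum y_ke_k^T\sigma^{-T}$. The norm of this matrix is at most each of
\[
C(D\|Q^{-1}\|\zeta)^{1/2}\qquad\text{and}\qquad CD\|Q^{-1}\|\Big(\Big|\frac1D\sum b_ke_k^T\Big|+\zeta\Big).
\]
The terms $b_ke_k^T$ are centered, so their average has $L^8$ norm at most $C\rho/\sqrt D$. Further,
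\[
\min(\zeta,\sqrt\zeta)\le2\E\zeta+(2|\zeta-\E\zeta|)^{1/2},\qquad\E\zeta\le\rho^2,\qquad\|\zeta-\E\zeta\|_4\le C\rho^2/\sqrt D .
\]
This handles the event $D\|Q^{-1}\|\le8K$. On its complement use the first bound and $\zeta^4\le D^{-1}\sum|e_k|^8$. In the $k$th term delete input $k$ from $Q$, which increases $\|Q^{-1}\|$ and makes it independent of $e_k$. By Lemma~\ref{mom}, the contribution to the eighth moment is at most $Ce^{-cD}\rho^8$.
\end{proof}

\subsection{Density evolution beyond the tree radius}\label{DE}
Let $\tilde V_{h,t}$ be $V_{h,t}$ with its singular values below $n^{-2}$ raised to $n^{-2}$. For $t\ge1$ let $\mu_t$ be the empirical law of the $N$ matrices $\tilde V_{h,t}$, with moments $\sigma_t,\Sigma_t$. The scale in $\Gamma\mu_t$ is $a_t$. Put $\psi(V)=\max(\smin(V),n^{-\varepsilon})^{-\gamma}$, $\Phi_0=0$ and
\[
\Phi_t=\max_{1\le s\le t}\max\big\{\|\Sigma_s^{-1}\|,\ \mu_s(|V|^8),\ a_s|\sigma_s|,\ \mu_s(\psi)/D\big\}.
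\]
Fix $K\ge K_0$. On the support of $\mu_s$ we have $\smin^{-\gamma\varepsilon/2}\le1+\psi$. Hence $\Phi_t\le K$ implies that $\mu_1,\dots,\mu_t$ are $K$-regular. Finally, for $t\le t_*$ put
\[
\eta_t=D^{3t/4}/n\le n^{-0.175}.
\]

\paragraph{Paths and cycles.}
A \emph{path} of length $\ell\ge0$ is a sequence $h_0,\dots,h_\ell$ of half-edges at distinct vertices, in which $h_{i+1}$ is a predecessor of $h_i$. It is \emph{closing} if some predecessor of $h_\ell$ lies at a vertex of the path. Give a path the weight $D^{-\ell/4}$. Among paths from $h$ of length at most $t$, let $w(h,\cD)$ be the total weight of those ending in a set $\cD$, and let $w^\circ(h)$ be that of the closing ones.

Let $\mathcal C$ be the event that for each $2\le j\le t_*+1$ there are at most $n^\varepsilon\Delta^j$ rooted oriented cycles of length $j$. Then $\PP(\mathcal C^c)\le n^{-10}$. To see this, describe a cycle by its root and one of $\Delta^j$ sequences of exits, and expose $k$ cycles in turn. At most $kj$ roots have been seen before. For any other root, the last edge is new and reaches the root with probability at most $2/n$. So the $k$th moment of the count is at most $((kj+4)\Delta^j)^k$, and Markov's inequality with a large constant $k$ applies.

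A closing path of length $\ell$ is determined by a cycle of some length $j\le\ell+1$ and one of at most $\Delta^{\ell+2-j}$ initial segments. At most $D^\ell$ paths of length $\ell$ end at a given half-edge. Since $(\Delta/D)^{t_*}\le n^\varepsilon$, on $\mathcal C$ we get
\begin{equation}\label{avg}
\frac1N\sum_h\big(w^\circ(h)+w(h,\cD)\big)\lesssim\eta_t\qquad\text{whenever }|\cD|=O(\log n).
\end{equation}

Let $\cP_t$ be the event that
\begin{equation}\label{path}
\prod_{i=0}^\ell R_{h_i,s-i}\le n^\varepsilon D^{\ell/20}
\end{equation}
for all $\ell<s\le t$ and all paths starting on the side that sends at time $s$. On $\cP_t$ we have $|V_{h,s}|\le n^{2\varepsilon}$ for $s\le t$. Given two configurations, call $h$ \emph{disturbed} if its list of predecessors, or the label at one of them, is not the same in both.

\begin{lemma}\label{infl}
Let $\omega,\omega^*\in\cP_t$, and let $\cD$ be the disturbed set. Then for $1\le s\le t$, with weights computed in $\omega^*$,
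\[
|V_{h,s}-V^*_{h,s}|\lesssim w^\circ(h)+w(h,\cD).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lip} repeatedly, going back in time from $h$. Stop a branch when its path is closing, or ends in $\cD$, or reaches time $1$. All the paths obtained are paths of both configurations. An undisturbed half-edge at time $1$ contributes nothing. In the other cases bound the last difference using $|U|\le R^2$. By~\eqref{path}, the branch contributes at most
\[
2(CD^{-1/2})^\ell(n^\varepsilon D^{\ell/20})^4\le2n^{4\varepsilon}D^{-\ell/4}.\qedhere
\]
\end{proof}

\paragraph{Resampling.}
Fix a possible path $h_0,\dots,h_\ell$ together with its $\ell$ edges, and let $\omega^0$ be a random configuration conditioned to contain these edges. Let the \emph{slots} $g_1,\dots,g_k$, $k=O(\log n)$, be the half-edges at the vertices of the path, other than $h_0$ and those on the fixed edges.

For $j=1,\dots,k$ in turn, choose an independent uniform half-edge $z_j$ on the side opposite to $g_j$, and an independent fresh label. If $z_j$ is on a fixed edge, do nothing. Otherwise match $g_j$ with $z_j$, match their former partners with each other if they were not already partners, and give $v(z_j)$ the fresh label. Given such a $z_j$, the new matching is uniform subject to the fixed edges and $\pi(g_j)=z_j$. So each step preserves the law, and the outcome $\omega$ is distributed as $\omega^0$.

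Now fix $\omega^0$ and a \emph{reference} $\omega^*$, which is either $\omega^0$ or one particular outcome, obtained from choices $z_j^*$. Weights, distances and predecessors refer to $\omega^*$. Let $\cD(z)$ consist of the half-edges at $v(z)$ and those with a predecessor at $v(z)$. Let $\cD_0$ consist of the half-edges at vertices within distance one of the path, or of an end of an $\omega^0$-edge containing some $g_j$ or $z_j^*$. The set $\cD_0$ has size $O(\log n)$ and does not depend on the $z_j$.

Resampling only rewires $\omega^0$-edges that contain a slot or a chosen half-edge. Consequently every half-edge disturbed between $\omega$ and $\omega^*$ lies in $\cD_0$ or in some $\cD(z_i)\setminus\{z_i\}$. A path from $z_j$ to $\cD(z_j)\setminus\{z_j\}$ is closing. So if both configurations lie in $\cP_t$, Lemma~\ref{infl} gives, for $s\le t$,
\begin{equation}\label{res}
|V_{z_j,s}-V^*_{z_j,s}|\lesssim w^\circ(z_j)+w(z_j,\cD_0)+\sum_{i\ne j}w(z_j,\cD(z_i)).
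\end{equation}
If $\omega^*\in\mathcal C$, then by~\eqref{avg} the mean of the right side over $z_j$ is $\lesssim\eta_t$, whatever the other $z_i$ are.

Let $b_j$ be the factor in the $j$th fresh label. The \emph{ideal input} of slot $j$ at time $s\ge1$ is $(\tilde V^*_{z_j,s}b_j,b_j)$. At time $0$ it is the initial input given by the fresh label at $z_j$. Ideal inputs of different slots are independent, and for $s\ge1$ they are drawn from $\mu_s^*$.

\begin{lemma}\label{good}
Let $\cA$ be the event that $\mathcal C$ holds and that, for all $1\le t\le t_*$, $\Phi_{t-1}\le3K$ implies $\cP_t$. Then $\PP(\cA^c)\le n^{-5}$.
\end{lemma}
\begin{proof}
Fix $t$ and put $\cH=\mathcal C\cap\cP_{t-1}\cap\{\Phi_{t-1}\le3K\}$. Considering the first failure, it suffices to show that $\PP(\cH\setminus\cP_t)\le n^{-6}$. Every configuration has at most $n^{2.2}$ paths of length less than $t$. So it suffices to condition on one path, and to show that with probability at most $n^{-9}$ the event $\cH$ holds while~\eqref{path} fails on this path for $s=t$.

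Resample along the path and fix $\omega^0$. If no outcome lies in $\cH$, the conditional probability is zero. Otherwise take an outcome in $\cH$ as the reference. The ideal inputs at times below $t$ are then $3K$-regular.

Call $j$ \emph{spoiled} if one of the terms on the right of~\eqref{res} exceeds $n^{-1/20}$. Given the other $z_i$, this has probability at most $n^{-1/10}$. For each spoiled $j$ select one responsible term, and draw an arrow from $j$ to $i$ if that term involves $z_i$, $i\ne j$. A graph with out-degrees at most one is $3$-colorable. So among any $300$ spoiled indices there are $100$ with no arrows between them. Fix such a set of $100$ indices and condition on all the other $z_i$. The events that its members are spoiled by terms involving no other member are then independent. Hence $300$ or more indices are spoiled with probability at most $k^{100}n^{-10}$. Assume that this does not happen.

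Paths of length zero have weight one. So if $j$ is not spoiled, then $v(z_j)$ is off the path and differs from every other $v(z_i)$. It therefore keeps the $j$th fresh label. The edge $\{g_j,z_j\}$ survives unless $z_i=g_j$ for some $i$, and such an $i$ is spoiled. By~\eqref{res}, when $\omega\in\cH$, all but at most $600$ slots receive an input which has the ideal $b$, and whose $y$ is within $n^{-1/30}$ of the ideal one.

There are at most $(k+1)^{600}$ possible exceptional sets. For each fixed set, let $R_i^\circ$ be the value of $R$ for the ideal inputs at time $t-i-1$ in the remaining slots of $v(h_i)$. These variables are independent, and $\E(R_i^\circ)^p\le C$ by Lemma~\ref{mom}. By Markov's inequality, outside probability $n^{-10+o(1)}$ we have, for all the sets,
\[
\max_iR_i^\circ\le n^{\varepsilon/2},\qquad\prod_iR_i^\circ\le n^{\varepsilon/2}D^{\ell/40}.
\]
The ideal inputs have norm $\lesssim1$, so passing to the actual inputs in these slots changes $Q$ and $S$ by $\lesssim n^{-1/30}$. By the first bound this at most doubles $R$. Adding the at most $601$ missing inputs gives $R_{h_i,t-i}\le CR_i^\circ$, by Lemma~\ref{lip}. Since $C^{\ell+1}\le n^{\varepsilon/2}D^{\ell/40}$, the bound~\eqref{path} follows.
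\end{proof}

Call a real function $f$ \emph{admissible} if $|f(V)|$ and the local Lipschitz constant of $f$ at $V$ are at most $(1+|V|)^{2r^2+8}$.

\begin{lemma}\label{conc}
For admissible $f$ and $1\le t<t_*$,
\[
\E\big[(\mu_{t+1}(f)-\Gamma\mu_t(f))^2;\ \cA,\ \Phi_t\le K\big]\lesssim\eta_t .
\]
\end{lemma}
\begin{proof}
Put $\xi=\mu_{t+1}(f)-\Gamma\mu_t(f)$, $\chi=\min(1,(2-\Phi_t/K)_+)$ and $Y=\mathbf 1_{\cA}\chi\xi$. Any product containing a vanishing factor $\mathbf 1_{\cA}\chi$ is read as zero. On $\cA\cap\{\Phi_t\le3K\}$ the event $\cP_{t+1}$ holds and $|\Gamma\mu_t(f)|\le C$. Thus $|Y|\lesssim1$. The quantity to be bounded is at most
\[
\E[Y\xi]=\frac1N\sum_h\E\big[Y\,(f(\tilde V_{h,t+1})-\Gamma\mu_t(f))\big].
\]
Fix $h$ and resample along the path of length zero at $h$, with reference $\omega^0$. A superscript $0$ marks quantities computed in $\omega^0$. Let $U^\circ,R^\circ$ come from the $D$ ideal inputs at time $t$. Given $\omega^0$, the law of $U^\circ$ is $\Gamma\mu_t^0$. So the term of $h$ equals the expectation of
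\begin{equation}\label{diff}
Y\,\big(f(\tilde V_{h,t+1})-\Gamma\mu_t(f)\big)-Y^0\,\big(f(U^\circ)-\Gamma\mu_t^0(f)\big).
\end{equation}

For $3K$-regular inputs, Lemma~\ref{mom} gives $\E[1+|f(U)|;R>n^\varepsilon]\le n^{-10}$. We may therefore discard the event $R>n^\varepsilon$ whenever such inputs occur, after which both terms of~\eqref{diff} are $\lesssim1$. We may also discard the event, of probability $O(1/n)$, that $\omega\notin\cA$, or $\omega^0\notin\cA$, or two of the $v(z_j)$ coincide. If $\chi=\chi^0=0$, then~\eqref{diff} vanishes.

Otherwise one of the two configurations has $\Phi_t\le2K$. Suppose that both have $\Phi_{s-1}\le3K$, where $s\le t+1$. Then both lie in $\cP_s$, and Lemma~\ref{infl} with~\eqref{avg} gives
\begin{equation}\label{close}
\frac1N\sum_g|\tilde V_{g,s}-\tilde V^0_{g,s}|\lesssim\eta_t .
\end{equation}
For $s\le t$, the four quantities that enter $\Phi$ at time $s$ then differ by $\lesssim\eta_t$, since $\psi$ is $n^{2\varepsilon}$-Lipschitz. So both have $\Phi_s\le3K$. By induction,~\eqref{close} holds for all $s\le t+1$, and $|\chi-\chi^0|\lesssim\eta_t$.

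Couple inputs drawn from $\mu_t$ and $\mu_t^0$ by using the same half-edges and the same vectors $b$. Lemma~\ref{lip} and~\eqref{close} give $|\Gamma\mu_t(f)-\Gamma\mu_t^0(f)|\lesssim\eta_t$, and hence $|Y-Y^0|\lesssim\eta_t$. Finally, Lemma~\ref{lip} gives
\[
|f(\tilde V_{h,t+1})-f(U^\circ)|\lesssim n^{-2}+\sum_j|V_{z_j,t}-V^0_{z_j,t}| .
\]
By~\eqref{res}, this contributes $\lesssim\eta_t$ to the expectation of~\eqref{diff}.
\end{proof}

We need a version that is uniform over test functions. Put $m=r^2+2$ and
\[
[f]_k=|\nabla f(0)|+\max_{2\le j\le k}\sup_V|\nabla^jf(V)|,\qquad d(\mu,\nu)=\sup_{[f]_m\le1}|(\mu-\nu)(f)| .
\]
If $[f]_m\le1$, then $(f-f(0))/(1+|V|^2)^m$ and its derivatives up to order $m$ have $L^1$ norm at most $C$. Its Fourier transform is thus at most $C(1+|\xi|)^{-m}$, and Fourier inversion gives
\begin{equation}\label{four}
d(\mu,\nu)\le C\int_{\R^{r\times r}}\frac{|(\mu-\nu)(\varphi_\xi)|}{(1+|\xi|)^{r^2+1}}\,d\xi,\qquad\varphi_\xi(V)=\frac{(1+|V|^2)^me^{i\langle\xi,V\rangle}}{1+|\xi|}.
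\end{equation}
Let $d^+$ be $d$ plus the sum of $|(\mu-\nu)(f)|$ over $f=\psi$ and over the monomials $f$ of degree at most $8$. These monomials, $n^{-2\varepsilon}\psi$, and the real and imaginary parts of $\varphi_\xi$ are admissible up to a constant factor. Lemmas~\ref{good} and~\ref{conc} and Markov's inequality therefore show that whp, for all $1\le t<t_*$ with $\Phi_t\le K$,
\begin{equation}\label{noise}
e_t:=d^+(\mu_{t+1},\Gamma\mu_t)\le n^{10^{-4}}D^{3t/8}n^{-1/2}\le n^{-0.08}.
\end{equation}

\subsection{The uninformative solution and its instability}
Let $\nu_1$ be the law of $U$ for $D$ initial inputs with scale $\bar a_0$, and let $\nu_{t+1}=\Gamma\nu_t$ with scale $\bar a_t$. If $P,P'$ are signed permutation matrices, replacing each input $(y,b)$ by $(Py,P'^Tb)$ replaces $U$ by $PUP'$. Hence $\nu_t$ is invariant under $V\mapsto PVP'$. Its mean is zero and $\nu_t(VV^T)$ is a multiple of $I$. Choose the scales so that $\nu_t(VV^T)=I$.

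By induction, Lemma~\ref{step}(a) with $a=\sqrt D$ gives $\bar a_t=\sqrt{D/\kappa}\,(1+O(D^{-1/2}))$, and parts (b) and (c) give $\nu_t(|V|^8)\le K_0/2$ and $\nu_t(\smin^{-\gamma})\le D/2$. In particular $\nu_t$ is $K_0$-regular. In this subsection constants depend only on $r$.

Define $(\Lambda_tf)(V)=D\,\E f(U)$, where one input is $(Vb,b)$ with $b$ uniform, the other $D-1$ are drawn from $\nu_t$, and $a=\bar a_t$.

\begin{lemma}\label{lin}
Let $a=\bar a_t$, let $\mu$ be $K_0$-regular with mean $\sigma$, and put $d=d(\mu,\nu_t)$. Then
\begin{gather*}
d(\Gamma\mu,\nu_{t+1})\le C\sqrt D|\sigma|+Cd,\\
|(\Gamma\mu-\nu_{t+1})(f)-(\mu-\nu_t)(\Lambda_tf)|\le CD[f]_{2m}\,d^2 .
\end{gather*}
Moreover there are numbers $\lambda_t\in[c\sqrt D,C\sqrt D]$ and matrix valued functions $F_1,\dots,F_{t_*}$ such that
\[
\Lambda_tF_{t+1}=\lambda_tF_t,\qquad F_t(PVP')=PF_t(V)P',\qquad[F_t-\mathrm{id}]_{2m}\le CD^{-1/2}.
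\]
\end{lemma}
\begin{proof}
Single out one or two inputs, $(Vb,b)$ and $(V'b',b')$. Let $Q_-,S_-,U_-,R_-$ refer to the others, each drawn from $\mu$ or $\nu_t$. With $\Omega=Q_-^{-1/2}[Vb,V'b']$ and $A=(I+\Omega\Omega^T)^{-1}$,
\[
U=aQ_-^{-1/2}A\big(Q_-^{-1/2}S_-+\Omega[b,b']^T\big).
\]
The derivatives of $A$ and $A\Omega$ in $\Omega$ are built from $A$, $A\Omega$, $\Omega^TA$ and $\Omega^TA\Omega$, all of operator norm at most one. So $U$ and its derivatives in $\Omega$ up to order $2m$ are bounded by $CR_-^2$. Each derivative in $V$ or $V'$ brings a further factor $C(R_-/D)^{1/2}$. By Lemma~\ref{mom}, uniformly in $V,V'$,
\begin{equation}\label{der}
|\nabla^j_{V,V'}\E f(U)|\le CD^{-j/2}[f]_k\qquad(1\le j\le k,\ k\in\{m,2m\}).
\end{equation}

Replacing $\nu_t$ by $\mu$ one input at a time gives $(\Gamma\mu-\nu_{t+1})(f)=(\mu-\nu_t)(u)$, where $u$ is a sum of $D$ functions of the form $V\mapsto\E f(U)$. If $[f]_m\le1$, then by~\eqref{der} $|\nabla u(0)|\le C\sqrt D$, and the derivatives of $u$ of orders $2$ to $m$ are at most $C$. Separating the linear part of $u$ proves the first bound.

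Apply the same replacement to $u-\Lambda_tf$. The difference in the second bound becomes a sum of at most $D^2$ integrals of functions $(V,V')\mapsto\E f(U)$ against $(\mu-\nu_t)^{\otimes2}$. Their mixed derivatives of orders $1$ to $m$ in each variable are at most $C[f]_{2m}/D$. Using the definition of $d$ in each variable bounds each integral by $C[f]_{2m}d^2/D$.

Put $F_{t_*}=\mathrm{id}$ and go backwards. Suppose that $F_{t+1}$ is equivariant and $[F_{t+1}-\mathrm{id}]_{2m}\le C_1D^{-1/2}\le1$. Then $\Lambda_tF_{t+1}$ is equivariant. Its derivative at zero commutes with signed permutations on both sides, so it is a scalar $\lambda_t$. This derivative sends $H$ to
\[
\bar a_t\,\E\big[\nabla F_{t+1}(U_-)(DQ_-^{-1}H)\big]=\bar a_t\big(\E[DQ_-^{-1}]H+O(C_1D^{-1/2}|H|)\big).
\]
Jensen's inequality and Lemma~\ref{mom} give $I\preceq\E[DQ_-^{-1}]\preceq CI$, so $\bar a_t/2\le\lambda_t\le C\bar a_t$. Put $F_t=\Lambda_tF_{t+1}/\lambda_t$. By~\eqref{der}, $[F_t-\mathrm{id}]_{2m}\le C/\lambda_t$ with $C$ independent of $C_1$. A large enough $C_1$ closes the induction.
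\end{proof}

Each $F_t$ is odd, so $\nu_t(F_t)=0$. We measure the signal by the matrix $\theta_t=\mu_t(F_t)$.

The next lemma uses the following normal approximation~\cite[Section 3.2]{R}. Let $X_i$ be centered variables having a dependency graph with neighborhoods of size at most $k$, and let $s^2=\mathrm{Var}\sum X_i$. Then the Wasserstein distance from $\sum X_i/s$ to the standard normal law is at most
\[
k^2s^{-3}\sum\E|X_i|^3+3k^{3/2}s^{-2}\Big(\sum\E X_i^4\Big)^{1/2}.
\]

\begin{lemma}\label{clt}
Let $a_t=\bar a_t$ for $t\le t_0$. Whp $\Phi_{t_0}\le K_0$ and $d^+(\mu_{t_0},\nu_{t_0})\le n^{-0.48}$. There is a deterministic $\vartheta_{t_0}$ with
\[
(c\sqrt D)^{t_0}N^{-1/2}\le\vartheta_{t_0}\le n^{-0.48}
\]
such that, on the simple random graph, $\theta_{t_0}/\vartheta_{t_0}$ converges in law to a matrix of independent standard Gaussians. For two independent initializations on the same instance, the two matrices converge jointly to independent limits.
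\end{lemma}
\begin{proof}
Condition on a graph in $\mathcal C$. The number of half-edges with a cycle in the ball of radius $3t_0$ around their vertex is $\lesssim\Delta^{9t_0}$, hence at most $n^{0.1}$. Let $\cT$ be the set of half-edges, on the sending side, whose ball of radius $t_0$ is a tree. For $t\le t_0$ the matrices $V_{h,t}$, $h\in\cT$, have law $\nu_t$, and they have a dependency graph with neighborhoods of size at most $n^{0.021}$. So the average over $\cT$ of an admissible function has variance at most $Cn^{-0.979}$.

On $\cP_t$, including the other half-edges and passing to $\tilde V$ changes such an average by $\lesssim n^{-0.9}$. By~\eqref{four}, whp $d^+(\mu_t,\nu_t)\le n^{-0.48}$ for every $t\le t_0$ for which $\cP_t$ holds. On $\cA$, the first assertion now follows by induction on $t$.

Let $\Theta=\sum_{h\in\cT}F_{t_0}(V_{h,t_0})$. Applying signed permutations to the initial vectors and to the factors shows that the entries of $\Theta$ are centered, uncorrelated and of equal variance. This variance is $Ns^2+O(n^{0.13})$, where
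\[
s^2=\sum_g\mathrm{Cov}\big(F_{t_0}(V_{h,t_0})_{11},F_{t_0}(V_{g,t_0})_{11}\big)\le Cn^{0.021}
\]
is computed on the infinite $\Delta$-regular tree.

To bound $s$ from below, let $\Xi=\sum_g(y_{g,0}b_{v(g)}^T)_{11}$, summed over column half-edges. Its variance is $N$. For $h\in\cT$, only the terms at the leaves of the computation tree of $V_{h,t_0}$ are correlated with $F_{t_0}(V_{h,t_0})$. They form $D^{t_0-1}$ lists of $D$ initial inputs. Given one such list, with values $U$ and $S$, the conditional mean of $F_{t_0}(V_{h,t_0})$ is
\[
D^{1-t_0}(\Lambda_1\cdots\Lambda_{t_0-1}F_{t_0})(U)=D^{1-t_0}\lambda_1\cdots\lambda_{t_0-1}F_1(U).
\]
Lemmas~\ref{step}(a) and~\ref{lin} give $\|F_1(U)-\bar a_0S/D\|_2\le CD^{-1/2}$. Since $\E S_{11}^2=D$, we get $\E[F_1(U)_{11}S_{11}]=\bar a_0+O(1)$. Thus $\E[\Theta_{11}\Xi]\ge|\cT|(c\sqrt D)^{t_0}$. By Cauchy--Schwarz, $s\ge(c\sqrt D)^{t_0}$ after decreasing $c$.

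Put $\vartheta_{t_0}=s/\sqrt N$. The summands of $\Theta$ have bounded fourth moments. The normal approximation, with $k\le n^{0.021}$ and variance at least of order $N$, applies to every fixed nonzero linear combination of the entries. Also $|\theta_{t_0}-\Theta/N|\lesssim n^{-0.9}$ whp. This proves the convergence, and the normal approximation is uniform over graphs in $\mathcal C$, so it holds on simple graphs too. For two initializations the dependency graph is the same. The two sums are uncorrelated, since negating one initialization negates its own sum only.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Put $\vartheta_{t+1}=\lambda_t\vartheta_t$ for $t\ge t_0$, so that $\vartheta_t\ge(c\sqrt D)^tN^{-1/2}$. Let $\tau$ be the first time with $\vartheta_\tau\ge D^{-0.6}$. Since $c\sqrt D\ge D^{0.499}$, we have $t_0<\tau\le1.01L$. Also $\vartheta_\tau\le CD^{-0.1}$. We choose the deterministic scales
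\begin{gather*}
a_t=\bar a_t\quad(t<\tau),\qquad a_\tau=\min(\sqrt D,1/\vartheta_\tau),\\
a_{\tau+1}=\frac1{a_\tau\vartheta_\tau}\in[1,D^{0.1}],\qquad a_t=1\quad(t\ge\tau+2).
\end{gather*}

Let $Z=\theta_{t_0}/\vartheta_{t_0}$. Choose $B=B(r,\delta)\ge1$ so that the limit $\varpi$ of $\PP(|Z|\le B,\ |Z^{-1}|\le B)$ exceeds $1-\delta$. By Lemma~\ref{clt}, the conditional probability of this event given the instance has first and second moments tending to $\varpi$ and $\varpi^2$. It therefore tends to $\varpi$ in probability.

It remains to prove the error bound when $|Z|,|Z^{-1}|\le B$, and~\eqref{noise} and the first assertion of Lemma~\ref{clt} hold. From here on the argument is deterministic, and constants may depend on $r$ and $B$. At each time we bound $\Phi_t$ by a constant which depends on $r$ and $B$ only. We take the parameter $K$ of Section~\ref{DE} larger than this constant, so that~\eqref{noise} is available for the next step.

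\paragraph{Growth of the signal.}
Write $d_t=d(\mu_t,\nu_t)$. We claim that for $t_0\le t\le\tau$,
\begin{equation}\label{ind}
\begin{gathered}
|\theta_t/\vartheta_t-Z|\le\frac1{4B},\qquad d_t\le C_2^{\,t-t_0}n^{-0.48}+C_3\vartheta_t,\\
\mu_t(|V|^8)\le K_0,\qquad\mu_t(\psi)\le D,
\end{gathered}
\end{equation}
for suitable constants $C_2,C_3$. This holds at $t_0$. For large $D$ we have $C_2^{t_*}\le n^{0.01}$, so~\eqref{ind} gives $d_t\le n^{-0.47}+C_3\vartheta_t$, and hence $I/2\preceq\Sigma_t\preceq2I$.

Suppose that~\eqref{ind} holds up to a time $t<\tau$. Then $a_t|\sigma_t|\le C\sqrt Dd_t\le1$, so $\Phi_t\le K_0$. Lemma~\ref{step}(b),(c) and~\eqref{noise} give the last two bounds of~\eqref{ind} at time $t+1$. The error in~\eqref{noise} is negligible compared with the signal:
\[
e_t/\vartheta_t\le n^{10^{-4}}\sqrt\Delta\,(CD^{-1/8})^t\le n^{10^{-4}}\sqrt\Delta\,D^{-t_0/10}\le n^{-1/2000}.
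\]
Lemma~\ref{lin} gives $|\theta_t-\sigma_t|\le Cd_t/\sqrt D$ and
\[
d_{t+1}\le C\sqrt D|\theta_t|+Cd_t+e_t,\qquad|\theta_{t+1}-\lambda_t\theta_t|\le CDd_t^2+Ce_t .
\]
Since $|\theta_t|\le2B\vartheta_t$ and $\vartheta_{t+1}\ge c\sqrt D\vartheta_t$, the first inequality gives the required bound on $d_{t+1}$. Dividing the second by $\vartheta_{t+1}$, summing, and using $\vartheta_s\ge n^{-1/2}$, we get
\[
|\theta_{t+1}/\vartheta_{t+1}-Z|\le o(1)+C\sqrt D\sum_{t_0\le s<\tau}\vartheta_s\le CD^{-0.1}.
\]
This proves~\eqref{ind}. In particular, the singular values of $\sigma_\tau/\vartheta_\tau$ lie in $[1/(2B),2B]$.

\paragraph{Two transitional steps.}
We now have $\Phi_\tau\le C$. By Lemma~\ref{step}(a) and~\eqref{noise},
\[
\sigma_{\tau+1}=a_\tau\Sigma_\tau^{-1}\sigma_\tau+O(D^{-1/2}).
\]
Since $a_{\tau+1}\le D^{0.1}$, the singular values of $a_{\tau+1}\sigma_{\tau+1}$ lie in $[c,C]$. The formula for $\E WW^T$ gives $\Sigma_{\tau+1}\succeq cI$: use its first term if $a_\tau=\sqrt D$, and its second term otherwise. Together with Lemmas~\ref{mom} and~\ref{step}(c), this gives $\Phi_{\tau+1}\le C$.

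For $U\sim\Gamma\mu_{\tau+1}$, Lemma~\ref{step}(a) gives $\|U-\E W\|_2\le CD^{-0.4}$, where $\E W=a_{\tau+1}\Sigma_{\tau+1}^{-1}\sigma_{\tau+1}$ has singular values in $[c,C]$. Since $\|U\|_{14}\le C$, Cauchy--Schwarz gives $\E|U-\E W|^8\le CD^{-0.4}$. Put $\rho_t=\mu_t(|V-\sigma_t|^8)^{1/8}$. By~\eqref{noise}, for a constant $C_4$,
\[
\rho_{\tau+2}\le C_4D^{-1/20},\qquad\max(\|\sigma_{\tau+2}\|,\|\sigma_{\tau+2}^{-1}\|)\le C_4,\qquad\mu_{\tau+2}(\psi)\le D .
\]

\paragraph{Contraction.}
Let $\tau+2\le t<t_*$, and suppose that these three bounds hold from time $\tau+2$ to time $t$, with $2C_4$ in the second one. Since $\Sigma_s\succeq\sigma_s\sigma_s^T$, we have $\Phi_t\le C$. Put $\zeta_t=\mu_{t+1}(|V-\sigma_t^{-T}|^8)^{1/8}$, so that
\[
|\sigma_{t+1}-\sigma_t^{-T}|\le\zeta_t,\qquad\rho_{t+1}\le2\zeta_t .
\]
The function $|V-\sigma_t^{-T}|^8$ is a polynomial of degree $8$ with bounded coefficients. Lemma~\ref{step}(d) and~\eqref{noise} therefore give
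\begin{equation}\label{contr}
2\zeta_t\le C(\rho_t+D^{-1/4})\rho_t+Cn^{-0.01}\le D^{-1/25}\rho_t+Cn^{-0.01}.
\end{equation}
So the bound on $\rho$ persists, and $\sum_{\tau+2\le s\le t}\zeta_s\le CD^{-1/20}$. At step $s$ the quantity $\max(\|\sigma_s\|,\|\sigma_s^{-1}\|)$ grows by at most $C\zeta_s$, so it stays below $2C_4$. The bound on $\psi$ persists by Lemma~\ref{step}(c). Hence~\eqref{contr} holds for all $\tau+2\le t<t_*$.

The output is formed at times $t=2T-1$ and $t+1\le t_*$. Since $t-(\tau+2)\ge0.08L$,~\eqref{contr} gives $\rho_t+\zeta_t\le Cn^{-0.0032}$. Let $A_i$ be the average of $V_{h,t}$ over the half-edges of row $i$, and $A_j'$ the average of $V_{h,t+1}$ over those of column $j$. As $a_t=1$, the scalars in~\eqref{scale} cancel, and
\[
(X_TY_T^T-M)_{ij}=\alpha_i^T\big((A_i-\sigma_t)^TA_j'+\sigma_t^T(A_j'-\sigma_t^{-T})\big)\beta_j .
\]
Squaring, averaging over $i$ and $j$, and using Jensen's inequality, we obtain
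\[
\tfrac1n\|X_TY_T^T-M\|_F\le C(\rho_t+\zeta_t+n^{-2})\le n^{-1/400}.
\]
This completes the proof.\qed

\section{Relation to the Experiments}
Theorem~\ref{main} confirms, on regular graphs, one prediction of the simulations in~\cite{GM}: in every rank, a degree independent of $n$ suffices for ELS from a cold start. Other predictions remain open. We have not tried to make $\Delta_0$ small, and we do not prove that there is a sharp threshold. At a fixed degree our bound on the failure probability of one run is a small constant rather than $o(1)$. We also bound the error at a prescribed iteration, and do not prove exact convergence as $T\to\infty$.

The proof does not apply to VLS. In~\eqref{res}, rewiring an edge affects the message sent along that same edge only through cycles, whereas in VLS the effect returns after one iteration. It would be interesting to know whether this feedback makes VLS fail on the instances of Theorem~\ref{main}.

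\end{document}
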